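# On the Corpus Size Needed for Linear Analogies in the Binary Attribute Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Korchinski, Karkada, Bahri and Wyart traced linear analogies to a model in which a word is a list of $d$ binary attributes. Their analysis starts from the matrix of co-occurrence probabilities, of which a small corpus reveals very few entries. We determine how much text analogies require in this model. We take balanced attributes with i.i.d. strengths of bounded density, and a random vocabulary of $m=e^{Rd}$ words, with $R$ in an explicit range. Word frequencies are known, i.i.d. with finite mean, and independent of the attributes. The corpus consists of independent word pairs, and the average word occurs $c$ times. For fixed $c$ and $d\to\infty$ we prove the following. (i) For all but countably many $R$, the best possible top-1 analogy accuracy is $\mathbb P(J>R)$, where $J$ is a mutual information on four random trees. Polynomial-time algorithms come arbitrarily close to it. (ii) There is an explicit threshold $c_*$, at or below which every method fails. Above it, vector arithmetic in a suitable embedding solves nearly all analogies whose words were each seen a large enough constant number of times. (iii) The threshold is zero when the frequencies have infinite variance. (iv) For equal frequencies and large $c$, vector arithmetic attains the optimal error $e^{-c}$ up to a power of $c$. Throughout this regime, with high probability no two words of an analogy share a context word.

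## 1. Introduction and Motivation

Word embeddings learned from co-occurrence counts [2, 3] often satisfy
$$W_A-W_B+W_C\approx W_D \tag{1}$$
for quadruples such as (king, man, woman, queen). Korchinski et al. [1] explained this with a model in which each word is a vertex of a $d$-dimensional hypercube and $M(i,j)=P(i,j)/P(i)P(j)$ factorizes over the attributes. The pointwise mutual information (PMI) matrix $\log M$ then has rank at most $d+1$, and its eigenvectors obey Eq. 1. They showed that this survives noise, pruning of the vocabulary, and removal of the word pairs that illustrate a relation, as observed in [6].

This explanation takes the $m^2$ entries of $M$ as given, up to noise. A learner only has text, which leaves three questions. (i) How accurately can any method complete analogies from a corpus of a given size? (ii) Is there a size at which the ability appears? (iii) Does the linear rule of Eq. 1 need more text than an unrestricted method?

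We answer these for balanced attributes, under the assumptions of Section 4. The relevant scale is a bounded number of occurrences per word. At that scale all but a fraction $O(1/m)$ of the counts are zero, so the PMI cannot be measured entry by entry.

## 2. Our Contributions

All statements concern the model of Section 4 as $d\to\infty$.

(1). We compute the optimal analogy accuracy at every fixed number $c$ of occurrences per word, for all but countably many $R$, and we approach it in polynomial time (Theorem 1).

(2). We show that analogies emerge at $c_*=1/(\mathbb E[f^2]\,s_*^2)$. Here $f$ is the frequency of a word relative to the mean, and $s_*$ is the strength exceeded by $\log_2m$ of the attributes. Linear analogies emerge at the same point (Theorem 2).

(3). We construct the embedding that achieves this. Its main ingredient is an estimate that holds for all $m$ words simultaneously (Proposition 3, for bounded frequencies). Top-1 accuracy needs such control, because one misplaced word can win the nearest-neighbor search.

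## 3. Related Work

Explanations of Eq. 1 usually start from the PMI or from ratios of conditional probabilities [3, 4, 5]. The attribute model [1] has been followed by theories of translation symmetry [7], hierarchy [8] and general group symmetry [9]. These analyze the population co-occurrence matrix and its perturbations.

Viewed as a graph, our corpus is a sparse relative of Kronecker graphs [10] and multiplicative attribute graphs [11]. Liao et al. [12] study inference for dense Kronecker graphs whose attribute strengths vanish with the graph size.

With one attribute the model is the two-community block model. There, recovery begins at the Kesten–Stigum bound [13, 14], as predicted in [15] and proved in [16, 17], and in [18] for unequal degrees. Belief propagation then gives the optimal accuracy [19, 20]. The closest results for richer latent spaces are those of Abbe, Li and Sly [21], for a fixed graphon, and of Stephan and Massoulié [22], for rank $m^{o(1)}$ and edge probabilities at most $m^{-1+o(1)}$. Our kernel has $2^d$ modes and entries as large as a power of $m$, so neither applies.

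This literature suggests that each attribute becomes detectable at its own Kesten–Stigum point. Our question is a different one. An analogy asks for one word out of $m$, which is a large-deviation problem in all attributes jointly, and its threshold lies strictly above the point where the first attribute becomes detectable.

We borrow several ideas: the distance matrix from [16, 23], held-out edges as in [21], the matrix pencil from [24], local refinement from [19], and threshold decoding with its change-of-measure converse from channel coding [25]. We rely on the uniqueness theorem of Yu and Polyanskiy [20], stated in Appendix A5.

## 4. A model for a finite corpus

**Attributes:** Word $i$ has attributes $\alpha_i\in\{\pm1\}^d$, and
$$M(i,j)=\prod_{k=1}^d\big(1+s_k\alpha_i^k\alpha_j^k\big).$$
This is the symmetric model of [1]. The strengths $s_k$ are i.i.d. from a law $\nu$ on $[0,1]$ with bounded density.

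**Vocabulary:** There are $m=\lceil e^{Rd}\rceil$ words, where
$$R_0:=\int\log(1+s)\,d\nu(s)<R<\log2. \tag{2}$$
The upper bound means that the hypercube is pruned. The lower bound makes every $M(i,j)/m$ exponentially small. For the uniform $\nu$ simulated in [1], Eq. 2 allows $m=2^{xd}$ for any $0.56\le x<1$.

**Analogy:** Four distinct test words $A,B,C,D$ are chosen uniformly. Independently for each $k$, their $k$-th attributes follow a law $\pi$ on the six sign patterns with $\sigma_D=\sigma_A-\sigma_B+\sigma_C$. We only require that $\pi$ be invariant under a global sign flip. The uniform $\pi$ describes four random words conditioned to form a parallelogram. All other words have independent uniform attributes.

**Corpus:** The frequencies $f_i\ge0$ are i.i.d. with mean $1$, independent of everything above. The counts are conditionally independent, with
$$N_{ij}\sim\text{Poisson}\big(c\,f_if_jM(i,j)/m\big),\qquad i\le j.$$
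The corpus thus has about $cm/2$ pairs. We view it as a graph on the words, and set $b=c\,\mathbb E[f^2]\in(0,\infty]$.

A *learner* sees the counts, the frequencies and the words $A,B,C$. It may depend on $c,R,\nu,\pi$ and the law of $f$, which stay fixed as $d\to\infty$. It is given neither the attributes nor the $s_k$. Its *accuracy* is the probability that it names $D$. Polynomial time means $m^{O(1)}$ arithmetic operations and eigendecompositions. We write w.h.p. for "with probability tending to one".

## 5. Optimal analogy accuracy

**The tree around a word:** Give the root $o$ a frequency with the law of $f$. A vertex of frequency $x$ has $\text{Poisson}(cx)$ children, with independent frequencies from the size-biased law of $f$. Draw $s\sim\nu$ and a uniform spin $\sigma_o=\pm1$. Each child copies its parent's spin with probability $(1+s)/2$, and reverses it otherwise. Define
$$Y(u)=\lim_{h\to\infty}\mathbb E[\sigma_u\mid\text{tree},\ s,\ \text{spins at depth}\ge h].$$

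Now take four independent trees with a common $s$, and draw their root spins from $\pi$. Let $Y_A,\dots,Y_D$ be the values of $Y$ at the roots, each computed from its own tree. The first three trees predict $\sigma_D$ by $X=\xi(Y_A,Y_B,Y_C)$, where
$$\xi(y_A,y_B,y_C)=\frac{\sum_\sigma\pi(\sigma)\,\sigma_D\prod_{u\in\{A,B,C\}}(1+\sigma_uy_u)}{\sum_\sigma\pi(\sigma)\prod_{u\in\{A,B,C\}}(1+\sigma_uy_u)}.$$
This is well defined, since finite degrees and $s<1$ give $|Y|<1$. Averaging over $s$ and the spins, set
$$J=\mathbb E\big[\log(1+XY_D)\mid\text{forest}\big]. \tag{3}$$
This is the mutual information, per attribute, between the evidence about the question and the evidence about the answer. It is random because the forest is.

**Theorem 1:** *In the model of Section 4, every learner has accuracy at most $\mathbb P(J\ge R)+o(1)$. For every $\varepsilon>0$, some polynomial-time learner has accuracy at least $\mathbb P(J>R)-\varepsilon-o(1)$.*

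The law of $J$ does not depend on $R$, so the bounds agree for all but countably many $R$.

**Proof sketch:** The vocabulary acts as a random code of rate $R$, and the forest as a channel carrying $J$ nats per attribute. For the upper bound we reveal all attributes far from the test words. For the lower bound we learn the code from the corpus (Section 7). Words near $D$ are not independent codewords, but a correlation inequality bounds their scores by about $R_0<R$. See Appendix A6 for the proof.

## 6. Emergence of linear analogies

Define
$$s_*=\sup\Big\{s:\ \nu([s,1])>\frac R{\log2}\Big\},\qquad c_*=\frac1{\mathbb E[f^2]\,s_*^2}.$$
Let $E_n$ be the event that each test word co-occurs with at least $n$ words. For an embedding $W$ computed without knowledge of $A,B,C$, *vector arithmetic* returns the word outside $\{A,B,C\}$ nearest to $W_A-W_B+W_C$ in Euclidean distance.

**Theorem 2:** *In the model of Section 4:*

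*(a) If $c\le c_*$, the accuracy of every learner tends to zero, even conditionally on $E_n$ for any fixed $n$.*

*(b) If $c>c_*$, then for every $\varepsilon>0$ there are a constant $n$ and a polynomial-time embedding, of dimension at most $d$, for which vector arithmetic has accuracy at least $1-\varepsilon-o(1)$ conditionally on $E_n$.*

*(c) Let $f\equiv1$. Every learner errs with probability at least $e^{-c}-o(1)$. There is $K=K(R,\nu)$ such that, for all large $c$, vector arithmetic in a polynomial-time embedding errs with probability at most $c^Ke^{-c}+o(1)$.*

**Proof sketch:** An attribute with $bs^2<1$ contributes nothing to $J$, and any other contributes less than one bit. Naming a word takes $\log_2m$ bits, which gives (a). Above $c_*$, the attributes with $bs^2>1$ separate $D$ from all other words by a distance of order $\sqrt d$. A word seen $n$ times has these attributes estimated with a mean squared error that vanishes as $n$ grows. See Appendix A7 for the proof.

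**Examples:** For uniform $\nu$, equal frequencies and $m=2^{xd}$, we get $c_*=(1-x)^{-2}$. At $x=0.8$, analogies emerge at 25 occurrences per word. If frequency decays with rank as a power law with exponent in $[1/2,1)$, then $\mathbb E[f^2]=\infty$ and $c_*=0$.

## 7. Word embedding from sparse counts

Suppose that $f$ is bounded and $b>1$. Unbounded frequencies are handled by discarding the most frequent words (Lemma 7).

Fix $\tau\in(b^{-1/2},1)$ and $b'\in(\tau^{-2},b)$. Place each observed pair in the *main graph* with probability $b'/b$, and otherwise in one of $d$ held-out *batches*, chosen uniformly. With $\ell=\lceil d^{0.8}\rceil$ and distances taken in the main graph, define
$$Z_k(i)=(b's_k)^{-\ell}\sum_{j:\ \mathrm{dist}(i,j)=\ell}\frac{f_j\,\alpha_j^k}{\sqrt{\mathbb E[f^2]}}. \tag{4}$$
This sum involves hidden attributes, yet it can be computed from the counts.

**Proposition 3:** *In this setting, a polynomial-time algorithm returns w.h.p. one pair $(\hat s_k,\hat Z_k)$ for each $k$ with $s_k\ge\tau$, and no others, such that*
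$$|\hat s_k-s_k|+\min_\pm\max_i|\hat Z_k(i)\pm Z_k(i)|\le e^{-\Omega(\ell)}.$$

**Proof sketch:** The matrix of pairs at distance $\ell$ has few large eigenvalues, because its Frobenius norm is small. The $Z_k$ nearly lie in the corresponding eigenspace. That space is small enough for the batches to measure $M$ on it, and a matrix pencil then separates the modes of $M$. See Appendices A1–A3.

**The embedding:** For a constant $h$ and a fixed Lipschitz function $\Psi$, odd in its last argument, we set
$$W_i^k=\Psi\big(\hat s_k,\ \text{ball of radius }h\text{ around }i,\ \hat Z_k\text{ on this ball}\big). \tag{5}$$
The ball is taken in the full corpus, with main edges marked. Coordinates with $s_k<\tau$ are zero. Lemma 5 chooses $\Psi$ so that $W_i^k$ approximates the posterior mean $Y$.

## 8. Discussion

In this model, analogies can be solved long before co-occurrence probabilities can be measured. By Lemma 4, the neighborhoods of the four test words are w.h.p. disjoint to any fixed radius. The words therefore never appear together and share no context. This goes beyond the deletion experiments of [1, 6]: all the evidence for an analogy reaches it through the rest of the vocabulary.

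### Limitations

We treat balanced independent attributes and independent word pairs. Frequencies are known and have finite mean, which excludes Zipf exponents of one or more. We make no claim that word2vec, GloVe or a PMI factorization reaches $c_*$. The results are asymptotic, the error terms decay slowly, and we report no experiments.

# Appendices

Let $\kappa=(R-R_0)/2$. By the law of large numbers, w.h.p.
$$\max_{i,j}M(i,j)/m\le\prod_k(1+s_k)\big/m\le e^{-\kappa d}, \tag{6}$$
and we work on this event. Additive terms such as $e^{-\Omega(d)}$ denote errors of at most that size. The scalar and matrix Bernstein inequalities [26] apply to Poisson variables, which are limits of sums of Bernoulli variables.

## A1. Eigenspectrum of the pruned matrix

Appendices A1–A3 use the setting of Proposition 3. Fix $b'^{-1/2}<\tau_0<\tau_1<\tau_2<\tau$, and put
$$r_0=\lceil\sqrt d\,\rceil,\qquad r=\lceil d^{0.9}\rceil,\qquad\delta=e^{-d^{0.52}},\qquad\Gamma=e^{d^{0.78}}.$$
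Thus $\Gamma$ and $d^{r_0}$ are $e^{o(\ell)}$, while $\ell=o(r)$ and $d^r=e^{o(d)}$.

For vectors indexed by words, let $\langle u,v\rangle=m^{-1}\sum_iu(i)v(i)$ and $\|v\|^2=\langle v,v\rangle$. The ordinary Euclidean norm is $|\cdot|$, and matrices carry the operator norm. For $S\subseteq[d]$ define
$$\lambda_S=\prod_{k\in S}s_k,\qquad\psi_S(i)=\frac{f_i}{\sqrt{\mathbb E[f^2]}}\prod_{k\in S}\alpha_i^k,\qquad T=\sum_S\lambda_S\,\psi_S\langle\psi_S,\cdot\rangle.$$
Then $N_{ij}$ has mean $bT(i,j)$, and $0\le T(i,j)=O(e^{-\kappa d})$. Let $\mathcal S=\{S:\lambda_S\ge\tau_1\}$ and $\mathcal H=\{S:\lambda_S\ge\delta\}$. Split $T=T_{\rm hi}+T_{\rm lo}$ according to whether $S\in\mathcal H$.

**Lemma 1:** *W.h.p. the following hold.*

*(a) $|\mathcal S|\le e^{d^{0.51}}$ and $|\mathcal H|\le e^{d^{0.77}}$. Any two distinct monomials in the $s_k$, with exponents in $\{0,1,2\}$ and values at least $\tau_1^2$, differ by at least $4/\Gamma$.*

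*(b) Row $i$ of $T$ sums to $O(f_i)$. For all $S,S'$, $\|T\psi_S-\lambda_S\psi_S\|_\infty=e^{-\Omega(d)}$ and $\langle\psi_S,\psi_{S'}\rangle=\mathbf 1_{S=S'}+e^{-\Omega(d)}$.*

*(c) $\|T_{\rm lo}\|\le3\delta$.*

*(d) For $r_0\le t\le r+1$ and every $v$,*
$$\Big\|T^tv-\sum_{S\in\mathcal H}\lambda_S^t\langle\psi_S,v\rangle\psi_S\Big\|_\infty\le e^{-\Omega(d)}\|v\|.$$

*Proof.* (a) Let $\beta$ bound the density of $\nu$. It also bounds that of $-\log s_k$, so $\mathbb P(\lambda_S\ge e^{-u})\le(\beta u)^{|S|}/|S|!$. Hence
$$\mathbb E\sum_Sa^{|S|}\mathbf 1_{\lambda_S\ge e^{-u}}\le\sum_j\frac{(a\beta du)^j}{j!^2}\le e^{2\sqrt{a\beta du}}.$$
Markov's inequality with $a=1$ gives the two counts.

For two monomials, pick a coordinate $k$ where their exponents differ, and let $S$ collect the other coordinates occurring in either. At most $9d\cdot9^{|S|}$ pairs give the same $S$, and both values being at least $\tau_1^2$ forces $\lambda_S\ge\tau_1^4$. Given all strengths except $s_k$, the logarithm of their ratio has density at most $\beta$. So separation fails with probability $O(d/\Gamma)e^{O(\sqrt d)}\to0$.

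(b) Given word $i$, the quantities $m^{-1}\sum_jf_jM(i,j)$ and $T\psi_S(i)$ are sums of independent terms, apart from at most five terms. Each term is $O(e^{-\kappa d})$, and so is the total variance. Bernstein's inequality gives deviations $O(e^{-\kappa d/3})$ with doubly exponentially small failure probability, which allows a union bound over $i$ and $S$. The inner products are treated in the same way.

(c) The nonzero eigenvalues of $T_{\rm lo}$ are those of $\sum_ix_ix_i^\top$, where $x_i=(\sqrt{\lambda_S/m}\,\psi_S(i))_{S\notin\mathcal H}$ and $|x_i|^2=O(e^{-\kappa d})$. The test words contribute $O(e^{-\kappa d})$. The other terms are independent, and their mean has norm at most $\delta$. By the matrix Chernoff bound [26], their sum has norm above $2\delta$ with probability at most $2^d\exp(-\Omega(\delta e^{\kappa d}))$.

(d) Write
$$T^t=T_{\rm lo}^t+\sum_{a<t}T^a\,T_{\rm hi}\,T_{\rm lo}^{t-1-a}.$$
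The first term contributes at most $\sqrt m(3\delta)^t\|v\|=e^{-\Omega(d)}\|v\|$ to each entry. By (b), $\|T^a\psi_S-\lambda_S^a\psi_S\|_\infty\le e^{O(r)-\Omega(d)}$ for $a\le t$. So, entrywise up to $e^{-\Omega(d)}\|v\|$, the vector $T^tv$ is a combination of the $\psi_S$, $S\in\mathcal H$, with coefficients $O(t\|v\|)$. Taking the inner product with $\psi_S$ and using the symmetry of $T$ identifies the coefficients. ∎

We now condition on a vocabulary satisfying Lemma 1. By Poisson thinning, the main graph and the batches are independent.

## A2. Spheres and held-out batches

Let $\Delta$ be the indicator matrix of pairs at distance $\ell$ in the main graph. Put $Z_S=(b'\lambda_S)^{-\ell}\Delta\psi_S$, so that $Z_{\{k\}}=Z_k$.

**Lemma 2:** *W.h.p. each row of $\Delta$ has at most $d^5b'^\ell$ ones, and*
$$\|\Delta\psi_S\|_\infty\le d^5\big(b'\max(\lambda_S,\tau_0)\big)^\ell\quad(S\in\mathcal H),\qquad\langle\psi_{S'},Z_S\rangle=\mathbf 1_{S=S'}+e^{-\Omega(d)}\quad(S,S'\in\mathcal S).$$

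*Proof.* Explore the spheres around a word $i$. Let $X_t^S$ be the sum of $\psi_S$ over the sphere of radius $t$. Given the exploration up to radius $t$, each unexplored word $j$ joins the next sphere independently, with probability $1-\exp(-b'\sum_uT(u,j))$. Here $u$ runs over the current sphere.

Suppose that $e^{o(d)}$ words have been explored. By Eq. 6 and Lemma 1(b), $X^S_{t+1}$ has conditional mean $b'\lambda_SX_t^S+e^{-\Omega(d)}$. Its conditional variance and the expected size of the next sphere are $O(X_t^\emptyset)$. By Bernstein's inequality, except with probability $e^{-\Omega(d^2)}$,
$$|X^S_{t+1}-b'\lambda_SX_t^S|\le d^2\sqrt{X_t^\emptyset+1}, \tag{7}$$
and the size of the next sphere exceeds its mean by at most the same amount.

For $S=\emptyset$ this gives $\sqrt{X_{t+1}^\emptyset+1}\le\sqrt{b'}\sqrt{X_t^\emptyset+1}+d^2$. By induction, $X^\emptyset_t$ and the sphere sizes are $O(d^4b'^t)$ for $t\le\ell$, which justifies the supposition. The right side of Eq. 7 is then $O(d^4b'^{t/2})$. Iterating Eq. 7 with $\sqrt{b'}\le b'\tau_0$, and taking a union bound over $i,S,t$, proves the first two claims.

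The conditional means also give $\mathbb E\,\Delta\psi_S(i)=(b'\lambda_S)^\ell\psi_S(i)+e^{-\Omega(d)}$, since the exceptional event contributes only $O(m)e^{-\Omega(d^2)}$. Adding an edge $\{u,v\}$ changes $\langle\psi_{S'},\Delta\psi_S\rangle$ by $O(n_un_v/m)$, where $n_u,n_v$ are the sizes of the radius-$\ell$ balls around $u,v$ without that edge. These sizes are independent of the edge and have fourth moments $e^{O(\ell)}$. The edge is present with probability at most $b'T(u,v)$. The Efron–Stein inequality therefore bounds the variance by $e^{O(\ell)}/m$. Chebyshev's inequality and a union bound over $\mathcal S^2$ finish the proof. ∎

Let $F_0,F_1,\dots$ be the count matrices of the batches, multiplied by $d/(b-b')$. Each has mean $T$.

**Lemma 3:** *Let $t\le r+1$, and let $v,w$ be independent of $F_1,\dots,F_t$. Except with probability $e^{-\Omega(d^2)}$,*
$$|w^\top(F_1\cdots F_t-T^t)v|\le d^{4t}\,|w|\,\|v\|_\infty.$$
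*The same holds for any $t$ distinct batches.*

*Proof.* Outside an event of that probability, all row sums of the $F_a$ are at most $d^3$. For fixed $v',w'$, the quantity $w'^\top(F_a-T)v'$ is a combination of independent centered Poisson variables. Its coefficients are $O(d|w'|\|v'\|_\infty)$ and its variance is $O(d|w'|^2\|v'\|_\infty^2)$. Bernstein's inequality bounds it by $d^3|w'|\|v'\|_\infty$. Apply this, conditionally on the later factors, to each term of
$$F_1\cdots F_t-T^t=\sum_{a=1}^tT^{a-1}(F_a-T)F_{a+1}\cdots F_t,$$
using $\|T\|=O(1)$. ∎

## A3. Proof of Proposition 3

**Step 1: a small subspace.** Let $\Pi$ project onto the eigenvectors of $\Delta$ with eigenvalue at least $(b'\tau_0)^\ell$ in absolute value. By Lemma 2,
$$\zeta:=\max_i\Pi_{ii}\le\max_i\frac{(\Delta^2)_{ii}}{(b'\tau_0)^{2\ell}}\le d^5(b'\tau_0^2)^{-\ell}=e^{-\Omega(\ell)}.$$
For $S\in\mathcal S$, the definition of $Z_S$ gives $\|(I-\Pi)Z_S\|=O((\tau_0/\tau_1)^\ell)$.

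The matrix $\Pi(F_0-T)\Pi$ is a sum of independent centered Poisson variables times matrices of norm $O(d\zeta)$. Its matrix variance is at most
$$O(d\zeta)\sum_{i,j}T(i,j)\,\Pi e_ie_i^\top\Pi\preceq O(d\zeta)I.$$
By matrix Bernstein, its norm is w.h.p. at most $d^2\sqrt\zeta=o(\delta)$.

**Step 2: a bounded dictionary.** Let $(u_a)$ be the eigenvectors of $\Pi F_0\Pi$ with eigenvalue above $4\delta$, orthonormal for $\langle\cdot,\cdot\rangle$. By Lemma 1(c) and Weyl's inequality there are at most $|\mathcal H|$ of them.

For a unit vector $x\in\mathbb R^{\mathcal S}$, put $\psi=\sum x_S\psi_S$ and $z=\Pi\sum x_SZ_S$. Lemma 2 and Step 1 give $\langle\psi,z\rangle=1+o(1)$ and $\|z\|\le d^5|\mathcal S|^{1/2}$. The component $z'$ of $z$ orthogonal to the $u_a$ lies in the range of $\Pi$, so
$$\tau_1\langle\psi,z'\rangle^2\le\sum_S\lambda_S\langle\psi_S,z'\rangle^2=\langle z',Tz'\rangle\le5\delta\|z\|^2=o(1).$$
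Hence the projection of $\psi$ onto the span of the $u_a$ has norm at least $1/(2\|z\|)\ge2/\Gamma$.

Let $\varphi_a$ be $u_a$ with the entries of absolute value above $\Gamma^2$ set to zero. This changes each $\langle u_a,\psi_S\rangle$ by $O(\Gamma^{-2})$. Put $g_S=(\langle\varphi_a,\psi_S\rangle)_a$. Since $|\mathcal H|=o(\Gamma)$, the matrix with columns $(g_S)_{S\in\mathcal H}$ has norm at most $2$. Its submatrix $V=(g_S)_{S\in\mathcal S}$ satisfies $|Vx|\ge|x|/\Gamma$ for all $x$.

**Step 3: separating the modes.** For $t\in\{r,r+1\}$, let $G_t$ be the symmetric part of the matrix $(\langle\varphi_a,F_1\cdots F_t\varphi_{a'}\rangle)_{a,a'}$. With $\Lambda=\mathrm{diag}(\lambda_S)_{S\in\mathcal S}$, Lemmas 3 and 1(d) give
$$\|G_t-V\Lambda^tV^\top\|\le4\tau_1^r+e^{-\Omega(d)}\le5\tau_1^r. \tag{8}$$
For each $\lambda$ in a grid of $[\tau,1]$ with mesh $\tau_1^r$, solve the generalized eigenvalue problem
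$$q(\lambda)=\max\big\{x^\top G_rx:\ |x|^2+\tau_1^{-2r}|(G_{r+1}-\lambda G_r)x|^2\le1\big\}.$$
Accept $\lambda$ if $q(\lambda)\ge\lambda^r/\Gamma^3$. The grid has $e^{O(r)}=m^{o(1)}$ points.

*Every $\lambda_S\ge\tau$ is found.* Take a grid point with $|\lambda-\lambda_S|\le\tau_1^r$, and a vector $x$ with $V^\top x=e_S$ and $|x|\le\Gamma$. By Eq. 8, $|(G_{r+1}-\lambda G_r)x|\le12\Gamma\tau_1^r$. So $x/(13\Gamma)$ is feasible, and
$$q(\lambda)\ge\frac{\lambda_S^r-5\Gamma^2\tau_1^r}{169\Gamma^2}\ge\frac{\lambda^r}{\Gamma^3}.$$

*Every accepted $\lambda$ isolates one mode.* Let $x$ be a maximizer and $y_S=g_S\cdot x$, so that $|y_S|\le2$. The constraint and Eq. 8 give
$$\lambda_S^r\,|\lambda_S-\lambda|\,|y_S|\le11\Gamma\tau_1^r\qquad(S\in\mathcal S). \tag{9}$$
Let $S_*\in\mathcal S$ have the eigenvalue nearest to $\lambda$. By Lemma 1(a), every other $S\in\mathcal S$ has $|\lambda_S-\lambda|\ge2/\Gamma$, and hence $\lambda_S^r|y_S|\le6\Gamma^2\tau_1^r$. Since $q(\lambda)\ge\tau^r/\Gamma^3$, Eq. 8 yields
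$$\lambda_{S_*}^ry_{S_*}^2=q(\lambda)\big(1+e^{-\Omega(r)}\big).$$
Then Eq. 9 gives $|\lambda_{S_*}-\lambda|=e^{-\Omega(r)}$. The vector $v=\sqrt{\lambda^r/q(\lambda)}\sum_ax_a\varphi_a$ therefore satisfies
$$\|v\|_\infty\le\Gamma^{O(1)},\qquad\langle\psi_{S_*},v\rangle=\pm1+e^{-\Omega(r)},\qquad\langle\psi_S,v\rangle=e^{-\Omega(r)}\ \ \text{if }S\ne S_*,\ \lambda_S\ge\tau_2.$$

**Step 4: returning to the words.** With $r_0$ unused batches $F'_1,\dots,F'_{r_0}$, set
$$\hat Z=\lambda^{-r_0}(b'\lambda)^{-\ell}\,\Delta F'_1\cdots F'_{r_0}v.$$
Apply Lemma 3 with $w$ equal to each row of $\Delta$, for each accepted $\lambda$. Replacing the product of batches by $T^{r_0}$ changes every entry of $\hat Z$ by at most $e^{o(\ell)}(b'\tau^2)^{-\ell/2}$.

Now expand $T^{r_0}v$ by Lemma 1(d), and bound each $\Delta\psi_S$ by Lemma 2. The contributions to each entry are as follows.

- The modes with $\lambda_S<\tau_2$ give at most $e^{o(\ell)}(\tau_2/\tau)^\ell$ in total.
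- The other modes $S\ne S_*$, and the error in Lemma 1(d), give $e^{O(\ell)-\Omega(r)}$.
- The mode $S_*$ gives $\pm Z_{S_*}+e^{-\Omega(r)}$.

Thus $\|\hat Z\mp Z_{S_*}\|_\infty=e^{-\Omega(\ell)}$.

**Step 5: keeping single attributes.** Group the accepted values that lie within $1/\Gamma$ of one another, and keep one from each group. Remove the value near $1$, which belongs to $S=\emptyset$. Then discard, simultaneously, every value within $1/\Gamma$ of a product of two remaining values.

If $|S_*|\ge2$, then $\lambda_{S_*}$ is a product of two eigenvalues of nonempty sets. Both exceed $\tau$ by Lemma 1(a), so both were found and the value is discarded. By the same lemma, no single $s_k$ is discarded. Finally, w.h.p. no $s_k$ lies in $[\tau-1/\Gamma,\tau)$. ∎

## A4. Neighborhoods of the test words

From now on, distances refer to the full corpus unless stated otherwise, and we no longer condition on the vocabulary. In this appendix the strengths are fixed and satisfy Eq. 6.

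Given some root words and a radius $\rho$, call a word *interior* if it is at distance less than $\rho$ from a root. The *pattern* records the words within distance $\rho$, their frequencies and attributes, and the counts of all pairs touching an interior word. The *free law* of the remaining data draws the other words from their prior, and the other counts from their Poisson laws.

Let $\mu_{uv}$ be the mean of $N_{uv}$. Let $\Theta$ be the sum of $\mu_{uv}$ over all pairs touching the interior, and let $\Theta_0=c\sum_{u\text{ interior}}f_u$. The model factorizes as
$$\mathrm{prior}(\text{pattern})\prod_{\{u,v\}\text{ in pattern}}\frac{\mu_{uv}^{N_{uv}}}{N_{uv}!}\ \cdot\ e^{-\Theta}\ \cdot\ \mathrm{free}(\text{rest}\mid\text{pattern}). \tag{10}$$

Take the test words as roots, and define a comparison measure $\mathbb P'$. Draw the forest of Section 5 to depth $\rho$, with one independent spin configuration for each $s_k$. Label the roots as test words and the other vertices uniformly at random. Discard outcomes with repeated labels, and draw the rest from the free law. Under $\mathbb P'$, the children of $u$ form a Poisson process with intensity $\mu_{uv}$ relative to the prior, of total mass $cf_u$. So on the event that the pattern consists of four disjoint trees,
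$$d\mathbb P=e^{\Theta_0-\Theta}\,d\mathbb P'. \tag{11}$$

**Lemma 4:** *(a) Suppose that $\rho$ is fixed, or that $f$ is bounded and $\rho=O(\ell)$. Then the pattern of the test words can be coupled to agree w.h.p. with the forest.*

*(b) Let $f$ be bounded and $\rho=O(\ell)$. Consider a pattern with roots $A,B,C,D,j$ and at most $d^{3\rho}$ words, in which the ball of $j$ is disjoint from the other balls. Reversing any set of attributes throughout the ball of $j$ changes its probability by a factor $1+o(1)$, uniformly.*

*Proof.* (a) Under the free law,
$$\mathbb E[\Theta\mid\text{pattern}]\le\Theta_0+c\,e^{-\kappa d}\Big(\sum_{u\in\text{pattern}}f_u\Big)^2. \tag{12}$$
W.h.p. the forest has size and total frequency $e^{o(d)}$, and no repeated labels. On such patterns, Eq. 11 and Jensen's inequality give $\mathbb P\ge(1-o(1))\mathbb P'$. This implies convergence in total variation.

(b) Pairs inside the pattern contribute $o(1)$ to $\Theta$. Each outside word contributes an independent amount, of mean $\Theta_0/m$ and size $e^{-\Omega(d)}$. So the free expectation of $e^{-\Theta}$ is $(1+o(1))e^{-\Theta_0}$. The reversal preserves $\Theta_0$ and the first two factors of Eq. 10. ∎

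The assignment of pairs to the main graph is i.i.d., so these marks may be included in the pattern. For bounded $f$, Lemma 1(b) implies that w.h.p. all degrees are at most $d^2$. The size condition in (b) then holds for every $j$.

## A5. Inference on the tree

We use two published facts.

- **Non-reconstruction [14].** On a fixed tree, the mutual information between the root spin and the spins at depth $h$ is at most $s^{2h}$ times the number of such vertices. Our tree has $cb^{h-1}$ of them on average, so $Y=0$ when $bs^2<1$.
- **Uniqueness [20, Theorem 4].** Fix an offspring law and $s\in(0,1)$. The belief propagation recursion has at most one nontrivial symmetric distributional fixed point. Suppose the spins at depth $h$ are observed through independent copies of a nontrivial symmetric channel. Then the law of the root posterior converges, as $h\to\infty$, to that fixed point, or to the trivial law if there is none.

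The subtrees below the children of our root are Galton–Watson trees. The root has a different offspring law, and is handled by one more step of the recursion, which is continuous.

Let $f$ be bounded and $b>1$. Mark each edge as main with probability $b'/b$. Let $Z^{(t)}(u)$ be the analogue of Eq. 4 on the tree, at radius $t$. Define
$$w(u)=\mathbf 1_{s\ge\tau}\,\Psi\big(s,\ \text{marked ball of radius }h\text{ around }u,\ Z^{(\ell)}\text{ on this ball}\big).$$

**Lemma 5:** *For every $\epsilon>0$ one can choose $\tau,b',h,\Psi$ so that $\mathbb E(w(o)-Y(o))^2\le\epsilon$ for large $d$. The function $\Psi$ vanishes outside finitely many marked trees, is Lipschitz in $(s,Z)$ and odd in $Z$, and has $\sup|\Psi|<1$.*

*Proof.* Choose $\tau$ so that $\nu([b^{-1/2},\tau])\le\epsilon/2$, and fix $s\ge\tau$. Restricted to descendants of $u$, the sum $Z^{(t)}(u)$ is a martingale in $t$. Its increments have second moment $O((b's^2)^{-t})$. It therefore has an $L^2$ limit $z(u)$, and $\mathbb E[\sigma_uz(u)]>0$.

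By induction on depth, $Z^{(t)}(u)$ converges too. If $u$ is joined to its parent $v$ by a main edge, the limit satisfies
$$Z(u)=\big(1-(b's)^{-2}\big)z(u)+Z(v)/(b's).$$
Otherwise $Z(u)=z(u)$. Since $b's>1$, the values of $Z$ on a marked ball around $o$ determine those of $z$.

Given the shape of the tree to depth $h$, the maps $\sigma_u\mapsto z(u)$ at depth $h$ are independent copies of a nontrivial symmetric channel. By uniqueness, the posterior mean of $\sigma_o$ from these observations has second moment tending to $\mathbb EY(o)^2$. Given the marked tree and its frequencies, the observations are functions of arbitrarily deep spins. This posterior mean is thus a conditional expectation of $Y(o)$, so it converges to $Y(o)$ in $L^2$.

Integrate over $s$ and take $h$ large. Approximate the posterior mean in $L^2$ by a Lipschitz function supported on finitely many marked trees, with range inside a compact subset of $(-1,1)$. By spin symmetry, taking its odd part does not increase the error. Finally, $Z^{(\ell)}\to Z$. ∎

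The next lemma shows that no other vertex imitates the root. Let $\mathcal T$ denote the tree with its marks and frequencies, and put $\omega_j(s)=\mathbb E[\sigma_ow(j)\mid\mathcal T,s]$.

**Lemma 6:** *For every $\eta>0$ there is $K_\eta$, independent of $\epsilon$, such that for large $d$, with probability at least $1-\eta-K_\eta\epsilon$,*
$$\int\big(|\omega_j(s)|-s\big)_+\,d\nu(s)\le\eta\qquad\text{for all }j\ne o.$$

*Proof.* We first show that
$$0\le\mathbb E[\sigma_oY(j)\mid\mathcal T,s]=\mathbb E[Y(o)Y(j)\mid\mathcal T,s]\le s. \tag{13}$$
The spins form a ferromagnetic Ising model. Given the spins at a large depth, $\sigma_o$ and $\sigma_j$ have nonnegative covariance by the FKG inequality. Their unconditional correlation is at most $s$, which gives the upper bound. Their conditional means are increasing, centered functions of the boundary spins, so FKG also gives the lower bound. Now let the depth tend to infinity.

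Call $j$ *bad* if $\mathbb E[(w(j)-Y(j))^2\mid\mathcal T]>\eta^2$. By Eq. 13, only a bad vertex can violate the conclusion. The root is bad with probability at most $\epsilon/\eta^2$.

Choose $t$ with $\int s^t\,d\nu\le\eta^2/2$. Choose $K$ so that the radius-$t$ ball of $o$ has more than $K$ vertices with probability at most $\eta$. Let $U_j$ be the set of vertices $u$ whose radius-$t$ ball has at most $K$ vertices and for which $\int|\mathbb E[\sigma_uw(j)\mid\mathcal T,s]|\,d\nu>\eta$.

For finite $U\subseteq U_j$, the Gram matrix $(s^{\mathrm{dist}(u,v)})_{u,v\in U}$ of the spins has row sums at most $K+|U|s^t$. Since $|w|\le1$,
$$\sum_{u\in U}\mathbb E[\sigma_uw(j)\mid\mathcal T,s]^2\le K+|U|s^t.$$
Integrating gives $\eta^2|U|\le K+\eta^2|U|/2$, so $|U_j|\le2K/\eta^2$.

By Lemma 4(a), $\mathcal T$ is a local limit of finite graphs with a uniform root. It therefore obeys the mass transport principle [27]: for a nonnegative rule invariant under isomorphisms, the root sends and receives the same expected mass. Let each bad $j$ send unit mass to each vertex of $U_j$. Then $o$ belongs to $U_j$ for some bad $j$ with probability at most $2K\epsilon/\eta^4$. If the ball of $o$ has at most $K$ vertices, any violation produces such a $j$. ∎

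**Truncation:** For general $f$, discard all pairs touching a word with $f_i>K$. After rescaling $f$ and $c$, the result is an instance of our model with bounded frequencies. It has the same $m$, and $b_K=c\,\mathbb E[f^2\mathbf 1_{f\le K}]\uparrow b$. Its tree is the component of the root after deleting the edges that touch frequencies above $K$. Denote its posterior means by $Y^K$.

**Lemma 7:** *$Y^K(o)\to Y(o)$ in $L^2$ as $K\to\infty$.*

*Proof.* Both vanish if $bs^2<1$. Let $bs^2>1$, and consider the subtree below a child of the root. The observations increase with $K$, so the posterior means converge to a limit $Y^\infty$, which is a conditional expectation of $Y$. Degrees are finite, so the laws of $Y^\infty$ and $Y$ are both symmetric fixed points of belief propagation. Both are nontrivial, by the martingale in Lemma 5, because $b_Ks^2>1$ for large $K$. By uniqueness they have the same second moment, so $Y^\infty=Y$. One more step of the recursion, and integration over $s$, finish the proof. ∎

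## A6. Proof of Theorem 1

**Upper bound.** Let $\mathbb Q$ be the model in which $\alpha_D$ is uniform and independent of all other attributes. Under $\mathbb Q$, given the learner's input, $D$ is uniform among $m-3$ words. So any learner is correct with $\mathbb Q$-probability at most $1/(m-3)$.

Fix a radius $h$, and define $\mathbb P'$ and $\mathbb Q'$ as in Appendix A4. Let $\mathcal F$ record everything except the attributes of the interior words. Let $X_h^k$ and $Y^k_{D,h}$ be the versions of $X$ and $Y_D$ computed from attribute $k$ at depth $h$. By Bayes' rule, on $\mathcal F$,
$$\frac{d\mathbb P'}{d\mathbb Q'}=\mathcal L:=\prod_k\big(1+X_h^kY^k_{D,h}\big).$$
Put $\bar\Theta=\mathbb E_{\mathbb Q'}[\Theta\mid\mathcal F]$. Apply Eq. 11 to $\mathbb P$ with $\Theta\ge0$, and to $\mathbb Q$ with Jensen's inequality. This gives $d\mathbb P/d\mathbb Q\le\mathcal Le^{\bar\Theta}$ on $\mathcal F$, whenever the pattern consists of four disjoint trees.

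The $\mathbb Q'$-posterior of the interior attributes does not involve the outside words. Under $\mathbb P'$, the frequencies and attributes of those words are independent of the pattern. So the bound of Eq. 12 also holds for $\mathbb E_{\mathbb P'}[\bar\Theta\mid\text{pattern}]$. The total frequency of the pattern is tight and $d\mathbb P\le e^{\Theta_0}d\mathbb P'$, so $\bar\Theta\le\sqrt d$ w.h.p. under $\mathbb P$. For any $\eta>0$ we obtain
$$\mathbb P(\text{correct})\le\mathbb P\big(\mathcal L>e^{(R-\eta)d}\big)+\frac{e^{(R-\eta)d+\sqrt d}}{m-3}+o(1).$$

Couple the pattern to the forest by Lemma 4(a). Given the forest, the factors of $\mathcal L$ are i.i.d. once the strengths are treated as random. Hence $d^{-1}\log\mathcal L$ converges in probability to $J_h$, the depth-$h$ version of Eq. 3.

We can write $J_h$ as the conditional expectation of $(1+X_hY_{D,h})\log(1+X_hY_{D,h})$ with $\sigma_D$ independent of the other roots. This integrand is bounded and continuous, so $J_h\to J$. Letting $d\to\infty$, then $h\to\infty$, then $\eta\to0$ gives the bound $\mathbb P(J\ge R)$.

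**Lower bound.** By Lemma 7 and the same representation of $J$, the truncated models have $J^K\to J$ in probability. Thus $\liminf_K\mathbb P(J^K>R)\ge\mathbb P(J>R)$, and we may assume that $f$ is bounded. We may also assume $b>1$, since otherwise $J=0$.

Choose $0<\eta<\min(\varepsilon,1)/4$ such that $R_0+\eta<R$ and
$$\mathbb P\big((1-\eta)J>R+3\eta\big)\ge\mathbb P(J>R)-\varepsilon/4.$$
Build the embedding of Eq. 5 from Lemma 5, with a tolerance $\epsilon$ to be taken small. Put $L=\ell+h$. Among the words at distance more than $2L$ from $A,B,C$, the learner returns one that maximizes
$$\mathrm{score}(j)=\frac1d\sum_k\log\Big(1+(1-\eta)\,\xi(W_A^k,W_B^k,W_C^k)\,W_j^k\Big).$$

Let $w_k(j)$ be Eq. 5 evaluated at the true $s_k$ and $Z_k$. Given the strengths, it depends only on the radius-$L$ pattern of $j$. By Proposition 3, $W_j^k=\pm w_k(j)+o(1)$ uniformly in $j$ and $k$, with a sign that depends only on $k$. The function $\xi$ is odd, and Lipschitz on the range of $\Psi$. So replacing $W$ by $w$ changes all scores by $o(1)$. Write $x_k=\xi(w_k(A),w_k(B),w_k(C))$.

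Couple the radius-$3L$ pattern of the test words to the forest. In particular, $D$ is w.h.p. a candidate. Given the forest, the score of each vertex within distance $2L$ of $D$ is an average of $d$ bounded i.i.d. terms. W.h.p. there are $e^{o(d)}$ such vertices, so by Hoeffding's inequality all their scores are within $o(1)$ of their conditional means. There are three kinds of candidate.

*The word $D$.* As $\epsilon\to0$, its conditional mean score approaches, in probability,
$$\mathbb E\big[\log(1+(1-\eta)XY_D)\mid\text{forest}\big]\ge(1-\eta)J,$$
where the inequality is concavity of the logarithm. For small $\epsilon$, its score exceeds $R+2\eta$ with probability at least $\mathbb P(J>R)-\varepsilon/2-o(1)$.

*Other words within distance $2L$ of $D$.* Condition on the forest and $s$. Given $\sigma_D$, the variables $x$ and $w(j)$ are independent, and $w(j)$ has mean $\sigma_D\omega_j(s)$. So $|\mathbb E[xw(j)]|\le|\omega_j(s)|$. On the event of Lemma 6, Jensen's inequality bounds every such mean score by
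$$\int\log(1+|\omega_j|)\,d\nu\le R_0+\eta<R.$$

*Words at distance more than $2L$ from all test words.* The product $\prod_k(1+(1-\eta)x_kw_k(j))$ averages to one over the reversals of Lemma 4(b). Its expectation on the patterns covered by that lemma is thus at most $1+o(1)$. By Markov's inequality and a union bound over $m$ words, w.h.p. none of these words scores above $R+\eta$.

Taking $\epsilon$ small enough that also $K_\eta\epsilon\le\varepsilon/4$ completes the proof. ∎

## A7. Proof of Theorem 2

Let $p=\nu\{s:bs^2>1\}$. Since $\nu$ has no atoms, $c>c_*$ is equivalent to $p\log2>R$. By Lemma 4(a), $\mathbb P(E_n)$ has a positive limit for each $n$.

**Part (a).** We have $Y_D=0$ when $bs^2<1$, and $XY_D<1$ almost surely. So $J<p\log2\le R$ if $p>0$, and $J=0$ if $p=0$. Theorem 1 gives accuracy $o(1)$, and hence also conditional accuracy $o(1)$ given $E_n$.

**A criterion for vector arithmetic.** Let $p\log2>R$. The function $I(x)=\sup_t(tx-\log\cosh t)$ tends to $\log2$ as $x\uparrow1$. We can therefore fix $\gamma\in(0,1)$ with
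$$p\,I(1-\gamma)>R,\qquad\int_{bs^2>1}s\,d\nu<(1-\gamma)p. \tag{14}$$
For each test word $u$, let $e_u=\mathbb E[(Y_u-\sigma_u)^2\,\mathbf 1_{bs^2>1}\mid\text{forest}]$.

*Claim: for bounded $f$ and any $\varepsilon'>0$, the embedding of Eq. 5 can be chosen so that, under the coupling of Appendix A6,*
$$\mathbb P\Big(\max_ue_u<\gamma^2p/100\ \text{ and vector arithmetic fails}\Big)\le\varepsilon'+o(1).$$

As before, we may replace $W$ by $w$, which changes distances by $o(\sqrt d)$. Let $a_u$ be $\alpha_u$ with the coordinates $bs_k^2\le1$ set to zero, so that $|a_u|^2=(p+o(1))d$. We first show that $a_D\cdot w(j)\le(1-\gamma)pd$ for every non-test word $j$.

For $j$ at distance more than $2L$ from the test words, apply Lemma 4(b) and the Chernoff bound for random signs. The inequality fails with probability at most $e^{-(pI(1-\gamma)-o(1))d}$, and Eq. 14 allows a union bound.

For $j$ within distance $2L$ of a test word $u$, the variable $w(j)$ is independent of $\sigma_D$ given $\sigma_u$, the forest and $s$. So the conditional mean of $a_D\cdot w(j)/d$ is at most $\int_{bs^2>1}|\omega_j|\,d\nu$. Apply Lemma 6 to the four trees, with $\eta$ and then $\epsilon$ small. By Eq. 14 and Hoeffding's inequality, the inequality holds for all these $j$, except with probability $\varepsilon'/2+o(1)$.

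By Cauchy–Schwarz, every non-test word then has $|w(j)-a_D|\ge(\gamma-o(1))\sqrt{pd}$.

Now suppose that $\max_ue_u<\gamma^2p/100$. For small $\epsilon$, Lemma 5 and the law of large numbers give $|w(u)-a_u|\le\frac\gamma8\sqrt{pd}$ for the four test words, except with probability $\varepsilon'/2+o(1)$. Since $a_A-a_B+a_C=a_D$, the point $w(A)-w(B)+w(C)$ is within $\frac{4\gamma}8\sqrt{pd}$ of $w(D)$. It is at least $(\frac{5\gamma}8-o(1))\sqrt{pd}$ from every non-test word. This proves the claim.

**Part (b).** For $bs^2>1$, the subtrees below the children of a root give i.i.d. nontrivial observations of its spin. By dominated convergence, $\mathbb E[e_u\mid\text{root degree}\ge n]\to0$ as $n\to\infty$. Choose $n$ so that $\max_ue_u<\gamma^2p/200$ with probability at least $1-\varepsilon/2$, given that all four root degrees are at least $n$. For bounded $f$, apply the claim with $\varepsilon'$ small relative to $\lim\mathbb P(E_n)$.

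For unbounded $f$, keep this $n$ and $\gamma$, and truncate at a large $K$. The strict inequalities of Eq. 14 persist. The truncated $e_u$ converge in probability by Lemma 7. The event $E_n$ and its truncated version differ with limiting probability that vanishes as $K\to\infty$. The claim for the truncated model therefore gives (b).

**Part (c).** With probability $e^{-c}$ the tree of $D$ is a single vertex, and then $J=0$. Theorem 1 gives the lower bound on the error.

As $c\to\infty$ we have $p\to1$, so one $\gamma$ satisfies Eq. 14 for all large $c$. Suppose the tree of $u$ contains an infinite complete $K$-ary tree rooted at $u$, and let $Ks^2>1$. The sums of the spins at depth $t$ of this subtree, divided by $(Ks)^t$, converge to some $z$ with
$$\mathbb E[\sigma_uz]=1,\qquad\mathbb Ez^2\le\sum_{t\ge0}(Ks^2)^{-t}.$$
The best multiple of $z$ estimates $\sigma_u$ with mean squared error at most $1/(Ks^2)$, and $Y_u$ does at least as well. Hence $e_u\le\int\min(1,1/(Ks^2))\,d\nu$. For a suitable $K=K(R,\nu)$, this is below $\gamma^2p/100$ for all large $c$.

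Let $\theta_t$ be the probability that the root has no complete $K$-ary subtree of depth $t$. Then $\theta_0=0$ and $\theta_{t+1}=\mathbb P(\mathrm{Poisson}(c(1-\theta_t))<K)$. For large $c$, if $\theta_t\le1/c$ then
$$\theta_{t+1}\le Kc^{K-1}e^{1-c}\le c^Ke^{-c}\le1/c.$$
By induction and König's lemma, the infinite subtree exists except with probability $c^Ke^{-c}$. The claim with $\varepsilon'=e^{-c}$ bounds the error by $(4c^K+1)e^{-c}+o(1)$. Replacing $K$ by $K+1$ finishes the proof. ∎
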